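# The Telemetry Ratchet: Load Balancing in Distributed Caches with Piggybacked Load Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

DistCache sends each query to the less loaded of two cache nodes, and is provably stationary when senders know both queue lengths. Its senders, however, learn loads from reports piggybacked on replies. A node that once looked busy stops receiving queries, and therefore stops reporting. We ask how much of the guarantee survives.

We work in DistCache's Markovian queueing model, assuming that only the chosen node reports and that it does so immediately. Unless old reports are aged, the process is never stationary, and some feasible workloads build queues of length $\Omega(\sqrt t)$ by time $t$. Yet no feasible workload loses throughput, and for each one with generic rates, $\sqrt t$ is an upper bound up to logarithmic factors. Aging at any positive rate restores stationarity for every feasible workload, without probes. When each sender uses a single replica set and nothing is aged, queues grow logarithmically if and only if the senders can be assigned *integrally* to nodes with every load below capacity. Telling logarithmic from polynomial growth is therefore NP-hard.

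## 1 Introduction

Large storage systems use layers of fast cache nodes to absorb queries to hot objects. DistCache [1] hashes each hot object to one node per layer and routes each query to the less loaded copy. Its analysis shows that the hash functions admit a fractional matching of objects to nodes, and that such a matching makes shortest-queue routing stationary.

The second step assumes current queue lengths, which the system does not supply. Each client rack keeps a table of loads and updates it from the headers of replies. The authors note that entries can become stale and suggest letting them decay, but they neither analyze this aging mechanism nor implement it [1, §4.2].

Existing theory does not settle the matter. The general stability theorems for routing on local estimates assume that the estimation error is bounded in expectation [5], or that every entry is refreshed with probability bounded below [6]. Under piggybacking, an entry is refreshed only after it wins a comparison. The errors thus determine which errors get corrected.

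We analyze this feedback loop, with immediate reports from the chosen node only. Its basic feature is a *ratchet*: without aging, the largest entries of a table never decrease. Our results are as follows.

- **A square-root law.** Without aging, every feasible workload has queues of length $o(t)$, and $\tilde O(\sqrt t)$ if its rates are generic. An explicit class of workloads has queues of length $\Omega(\sqrt t)$ (Theorems 1 and 2).
- **Stationarity from aging.** Every aging rate $\delta>0$ makes every feasible workload stationary. For generic feasible workloads in that class, the mean backlog is $\tilde\Theta(1/\delta)$ as $\delta\to0$ (Theorem 3).
- **Conditions for logarithmic growth without aging.** With one replica set per rack, the exact condition is an integral matching (Theorem 4). For arbitrary workloads with $k$ layers, headroom of more than a factor $k$ suffices, and this factor is sharp (Theorem 5).
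- **A threshold for DistCache.** Capping object rates at a constant below half a node's throughput gives logarithmic growth with high probability, at a total rate linear in the number of nodes. At exactly one half, which [1] allows, growth can be polynomial with probability bounded away from zero (Theorem 6).

## 2 Background and Motivation

### 2.1 Routing with Current Loads

Normalize each node's throughput to 1. For a set $S$ of nodes, let $\lambda(S)$ be the rate of queries that only nodes in $S$ can serve. A workload is **feasible** if $\lambda(S)<|S|$ for all nonempty $S$. Equivalently, the queries can be split fractionally so that every node has load below 1. With current queue lengths, feasibility implies stationarity [2, 3].

### 2.2 Routing with Piggybacked Loads

For intuition, let one rack query one object at rate $3/2$, with copies on two nodes. This workload is feasible.

Suppose the rack's entry for the second node is $h$. The rack sends everything to the first node until that queue passes $h$, which takes time of order $h$. Meanwhile the second node drains unobserved. The rack then switches, leaving an entry of about $h+1$ for the first node. Each round takes time of order $h$ and raises $h$ by a constant on average, so $h$ grows like $\sqrt t$.

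**Challenge.** In a real cache, many objects share each entry, and different racks hold different tables. Stale entries can push whole groups of nodes upward together. It is not evident that the backlog stays sublinear, or that aging much slower than the service rate can undo the damage.

## 3 Piggybacked Routing

### 3.1 Key Idea

A query overwrites the smallest of the entries that it compares, so large entries persist. This gives the lower bounds.

The upper bounds rest on a complementary fact. A stale entry can push a queue *up to* an old record, but hardly *past* it. To raise the record substantially, several nodes must be near it at about the same time. Feasibility forces such a group to drain, so its members soon separate. We apply this argument at every time scale.

### 3.2 Analysis

**System model.** There are $n$ nodes, $D$ client racks and $k\ge2$ layers. Node $v$ has queue length $Q_v$ and a rate-1 Poisson service clock. Each ring removes one query if the queue is nonempty.

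A workload is a finite set of *flows*, with at least one per rack. A flow $f$ belongs to one rack, has a set $\Gamma(f)$ of exactly $k$ nodes, and issues queries at Poisson rate $\lambda_f>0$. Thus $\lambda(S)=\sum_{\Gamma(f)\subseteq S}\lambda_f$.

Rack $d$ keeps an *entry* $x_{d,v}$ for each node that its flows use. A query of $f$ joins the node $v\in\Gamma(f)$ whose entry is smallest, with ties broken uniformly. The rack then *writes* the new value of $Q_v$ into $x_{d,v}$.

*Aging at rate $\delta$* means that each tick of a rate-$\delta$ Poisson clock decrements every positive entry. All clocks are independent, and all queues and entries start at zero. The process is *stationary* if this initial state is positive recurrent.

**Goal.** We study $M(t)=\max_{s\le t}\max_vQ_v(s)$, the buffer size needed to avoid drops until time $t$. In Theorems 1–4 the workload is fixed, and hidden constants depend on it.

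**Definition 1.** A workload is **generic** if no set of flows has a total rate that is a positive integer.

Almost every rate vector is generic.

**Definition 2.** A *ban* selects $k-1$ nodes from each rack's table. It *confines* $f$ to $S$ if $S$ contains every node of $\Gamma(f)$ that is not banned for the rack of $f$. A workload is **brittle** if every ban confines a total rate greater than $|S|$ to some nonempty $S$. It is **weakly brittle** if this holds with "at least" in place of "greater than."

For example, a single rack with total rate above $n-k+1$ is brittle.

**Step 1: the ratchet.**

**Theorem 1.** *Let $\delta=0$.*

1. *For every workload, every state is transient.*
2. *For a brittle workload, $M(t)=\Omega(\sqrt t)$ almost surely, and $\frac1t\int_0^t\mathbb E\sum_vQ_v(s)\,ds=\Omega(\sqrt t)$.*
3. *For a weakly brittle workload, $M(t)=\Omega(t^{1/3})$ almost surely.*

*Proof sketch.* While the ratchet is at rest, each rack avoids the nodes with its $k-1$ largest entries. This is a ban, so some queue rises until the ratchet advances. See §A.1.

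**Step 2: the matching upper bound.**

**Theorem 2.** *Let $\delta=0$ and let the workload be feasible. Almost surely, $M(t)=o(t)$. If the workload is also generic, then almost surely*
$$M(t)=O\big(\sqrt t\,\log^{(n+1)/2}t\big).$$

*Proof sketch.* Within a time window, the total queue of the nodes near the record is approximately concave, with slope bounded away from zero. Away from its peak, one of these nodes must be well below the record. Induction on their number shows that a record $H$ rises only polylogarithmically in time of order $H$. See §A.2.

**Step 3: aging.**

**Theorem 3.** *Every feasible workload is stationary for every $\delta>0$. As $\delta\to0$, its stationary mean backlog $\mathbb E\sum_vQ_v$ is $O(\delta^{-1}\log^{n+1}(1/\delta))$ if it is generic, and $\Omega(\delta^{-1})$ if it is brittle.*

The proof is in §A.3. The racks need to know neither the query rates nor the service rate.

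**Step 4: logarithmic growth without aging.** Bursts of queries force $M(t)=\Omega(\log t)$ under any routing rule, so logarithmic growth is the best possible.

**Theorem 4.** *Let $\delta=0$ and let each rack have one flow. Let $\lambda^*$ be the minimum, over assignments of each flow $f$ to a single node of $\Gamma(f)$, of the largest node load. Almost surely,*
$$M(t)=\begin{cases}O(\log t)&\text{if }\lambda^*<1,\\ \Omega(t^{1/3})&\text{if }\lambda^*=1,\\ \Omega(\sqrt t)&\text{if }\lambda^*>1.\end{cases}$$
*Distinguishing $M(t)=O(\log t)$ from $M(t)=t^{1/2+o(1)}$ is NP-hard, even for feasible generic workloads on two nodes, with rational rates given in binary.*

*Proof sketch.* Fix an assignment with all loads below 1. We show that from any state below level $b$, the queues stay below about $b$ for time $e^{\Omega(b)}$, with a probability that does not vanish as $b$ grows. See §A.4.

**Theorem 5.** *Let $\delta=0$ and $0<\epsilon<1$. Suppose $\lambda(S)\le(1-\epsilon)|S|/k$ for all $S$. For each $t\ge2$, with probability at least $1-(nt)^{-2}$,*
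$$M(t)\le\Big(1+\frac{2\ln n}{\epsilon}\Big)\Big(D+\frac{6\ln(nt)}{\epsilon}\Big).$$
*For every $k$, some workload that meets the hypothesis with $\epsilon=0$ has $M(t)=\Omega(t^{1/3})$ almost surely.*

The proof is in §A.5.

*Interpretation.* With current loads, adaptive routing realizes a fractional matching. With piggybacked loads it still achieves the same throughput. In the setting of Theorem 4, however, it keeps buffers logarithmic only when an integral matching exists.

### 3.3 Remarks

- **Scope of the model.** We combine the queueing model of [1] with its piggybacking idea. Immediate reports represent replies that return much faster than the load signal changes. The prototype in [1] counts packets per second, and it also collects reports from switches that a reply passes through. We do not cover these features or delayed replies, and we make no claim about the prototype's measurements.
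- **Constants.** The constants in Theorems 1–4 may be very large for large systems. The bound in Theorem 5 is explicit.
- **Remaining gaps.** We do not know whether the upper bounds need genericity or their logarithmic factors. For racks with several flows, we do not characterize all workloads with logarithmic growth.

### 3.4 Use Cases

**Full replication.** If every node caches every hot object, then $k=n$ and each rack's queries form one flow. By Theorem 4, growth is logarithmic exactly when the rack rates can be packed into $n$ bins, each filled below 1. For a single rack, any rate above 1 causes $\Omega(\sqrt t)$ growth, however many nodes there are.

**Two hashed layers.** Take two layers of $m$ nodes, and map each object to an independent uniform node in each layer. The theorem in [1] allows object rates up to $1/2$. There, this constant comes from a loss in the proof. Under piggybacking it is a true threshold.

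**Theorem 6.** *Let $\delta=0$ and $m\to\infty$.*

1. *Fix $0<r<1/2$. Suppose each object has rate at most $r$, split arbitrarily among the racks, and the total rate is at most $rm/4$. With probability $1-o(1)$ over the hash functions, Theorem 5 applies with $\epsilon=(1-2r)/2$. Its bound is then $O(\log m\cdot(D+\log(mt)))$.*
2. *Fix any $\alpha>0$. Suppose one rack queries $\lfloor2\alpha m\rfloor$ objects, each at rate $1/2$. With probability bounded away from zero over the hash functions, $M(t)=\Omega(t^{1/3})$ almost surely.*

The proof is in §A.6.

## 4 Related Work

**Current loads.** The stability of shortest-queue routing with restricted server sets is well understood [2, 3, 4]. Theorem 3 obtains the same stability region from piggybacked reports and aging.

**Local estimates.** The closest stability results are those of Vargaftik, Keslassy and Orda [5] and of Zhou, Shroff and Wierman [6]. Their example policies keep estimates accurate through probes or server-initiated messages, as do those of [7, 8]. Mendelson and Kuang [8] also let estimates decay between messages by emulating service. Theorem 3 needs no extra messages and no accuracy assumption, and it allows arbitrarily slow decay. Delays imposed from outside the routing rule are studied in [10, 11].

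**Reports from the chosen server.** Chadaga and Modiano [9] use the same kind of feedback as we do. They derive index policies for one dispatcher with finite buffers and a discounted reward, a setting where unbounded growth cannot arise.

**Techniques.** Lemma 2 adapts the standard longest-queue argument for fluid limits [2, 12] to running records. The peeling in Theorem 5 is the usual one for sparse graphs [13]. Comparing a random search with a fixed solution, as in Theorem 4, is an idea familiar from Papadimitriou's 2-SAT algorithm [14]. The aging mechanism was proposed in [1].

## 5 Conclusion

In the model studied here, piggybacked reports preserve the throughput of adaptive routing but not its stationarity. For generic feasible workloads, the worst-case backlog is $t^{1/2+o(1)}$. Headroom above the number of layers reduces the growth to logarithmic, and any positive aging rate restores stationarity.

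## References

[1] Z. Liu, Z. Bai, Z. Liu, X. Li, C. Kim, V. Braverman, X. Jin, I. Stoica. DistCache: Provable load balancing for large-scale storage systems with distributed caching. FAST, 2019. arXiv:1901.08200.

[2] S. Foss, N. Chernova. On the stability of a partially accessible multi-station queue with state-dependent routing. Queueing Systems, 1998.

[3] R. Foley, D. McDonald. Join the shortest queue: Stability and exact asymptotics. Ann. Appl. Probab., 2001.

[4] J. Cruise, M. Jonckheere, S. Shneer. Stability of JSQ in queues with general server-job class compatibilities. arXiv:2001.09921.

[5] S. Vargaftik, I. Keslassy, A. Orda. LSQ: Load balancing in large-scale heterogeneous systems with multiple dispatchers. IEEE/ACM Trans. Netw., 2020.

[6] X. Zhou, N. Shroff, A. Wierman. Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2002.08908.

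[7] M. van der Boor, S. Borst, J. van Leeuwaarden. Hyper-scalable JSQ with sparse feedback. arXiv:1903.02337.

[8] G. Mendelson, X. Kuang. Load balancing using sparse communication. arXiv:2206.02410.

[9] S. Chadaga, E. Modiano. Load balancing with partial queue information: Threshold optimality and indexability. arXiv:2609.28219.

[10] M. Mitzenmacher. How useful is old information? IEEE Trans. Parallel Distrib. Syst., 2000.

[11] R. Atar, D. Lipshutz. Heavy traffic limits for join-the-shortest-estimated-queue policy using delayed information. Math. Oper. Res., 2021.

[12] J. G. Dai, J. Hasenbein, B. Kim. Stability of join-the-shortest-queue networks. Queueing Systems, 2007.

[13] L. Barenboim, M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. PODC, 2008.

[14] C. Papadimitriou. On selecting a satisfying truth assignment. FOCS, 1991.

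[15] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

## A Proofs

Let $W(t)$ be the largest queue length or entry at time $t$. When $\delta=0$ and the process starts from zero, $W(t)\le M(t)$. The symbols $c,C,p$ denote positive constants that may depend on the workload and may change from line to line.

### A.1 The ratchet (Theorem 1)

Let $h_d$ be the $(k-1)$-th largest entry of rack $d$. An overwritten entry is no larger than $k-1$ other entries of the same table. Hence a write of value at most $h_d$ leaves the multiset of the $k-1$ largest entries unchanged. A write of a larger value replaces one copy of $h_d$ in this multiset by that value. We call such a write a **click**.

From any state, a long enough run of queries without service causes a click. When $\delta=0$, the process can never return to that state afterwards. This proves part 1.

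**Lemma 1.** *There are $C,p>0$ with the following property. Let $b\ge1$ be an integer. Put $T=Cb$ for a brittle workload, or $T=Cb^2$ for a weakly brittle one. From any state and for any $\delta$, with probability at least $p$, one of the following occurs within time $T$: a tick, a queue longer than $b$, or a click of value at most $b$.*

*Proof.* Before the first tick the process runs without aging, so we may assume $\delta=0$. A click of value above $b$ implies a queue longer than $b$, so any click suffices.

Call a flow $f$ of rack $d$ *tied* if all entries of $d$ on $\Gamma(f)$ are at least $h_d$. A write by $d$ at $u$ is a *hit* if it is a click, or if afterwards some flow $f$ of $d$ with $u\in\Gamma(f)$ is tied.

After a hit that is not a click, $Q_u=x_{d,u}=h_d$, and this is a smallest entry on $\Gamma(f)$. With probability at least $c$, the next ring comes within unit time and is a query of $f$ routed to $u$. That write is a click. It therefore suffices to obtain a hit, or a queue longer than $b$, by time $T-1$.

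With probability at least $c$, every flow issues a query in $[0,1]$. Suppose this happens without a hit. Each flow is untied just after its own query, and only a hit can make it tied again. So from time 1 until the next hit, every query of rack $d$ goes to a node whose entry is below $h_d$.

Ban the nodes holding each rack's $k-1$ largest entries at time 1. Until the next hit, no rack uses its banned nodes. Take $S$ from Definition 2. Until the next hit, $\sum_{v\in S}Q_v$ is at least the number of queries from confined flows minus the number of service rings in $S$, both counted from time 1.

This difference of Poisson processes has positive drift in the brittle case and nonnegative drift in the weakly brittle case. For large $C$, the central limit theorem shows that it exceeds $nb$ at time $T-1$ with probability at least $1/4$. ∎

**Counting blocks.** Divide $[0,t]$ into $N=\lfloor t/T\rfloor$ blocks of length $T$. Let $X$ count the blocks in which some queue exceeds $b$.

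Sum $\min(x_{d,v},b)$ over the $k-1$ largest entries of every rack. This sum lies in $[0,kDb]$. Writes never lower it, a click of value at most $b$ raises it, and a tick lowers it by at most $kD$. Lemma 1 therefore gives, from any initial state,
$$X\ge Y-kDb-(kD+1)\cdot\#\{\text{ticks in }[0,t]\},\tag{1}$$
where $Y$ stochastically dominates $\mathrm{Bin}(N,p)$.

A queue that exceeds $b$ stays above $b/2$ for the next $b/4$ time units with probability at least $1/2$. Apply this at the first such moment in each block. The resulting intervals cover any point at most twice, so
$$\mathbb E\int_0^{t+T}\sum_vQ_v(s)\,ds\ge c\,b^2\,\mathbb EX.\tag{2}$$

Now let $\delta=0$. Take $b=\lfloor c\sqrt t\rfloor$ in the brittle case and $b=\lfloor ct^{1/3}\rfloor$ in the weakly brittle case, with $c$ small enough that $kDb\le pN/4$. By (1), $X\ge pN/4$ except with probability $e^{-\Omega(N)}$. The Borel–Cantelli lemma over integer $t$ gives both bounds on $M(t)$. In the brittle case, (2) gives the bound on the time average. ∎

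### A.2 Records rise slowly (Theorem 2)

We allow aging here, so that §A.3 can reuse the lemmas.

**Constants.** Choose $\gamma\in(0,1]$ with $|S|-\lambda(S)\ge\gamma$ for all nonempty $S$. For a generic workload, also require that every sum of flow rates differs from each of $1,\dots,n$ by at least $\gamma$. With $\varphi$ the number of flows, put
$$\kappa=\frac{\gamma}{2(\varphi+3n)},\qquad\delta'=\min(\delta,\kappa).$$
All constants below are uniform over $\delta\in[0,\kappa]$. For larger $\delta$ they may depend on $\delta$.

**Shifted variables.** Mark each tick independently with probability $\delta'/\delta$, and let $a(t)$ count the marked ticks. If $\delta=0$, set $a=0$. Define
$$q_v=Q_v+a,\qquad y_{d,v}=x_{d,v}+a,\qquad H(t)=\max_{s\le t}\big(W(s)+a(s)\big).$$
A write sets $y_{d,v}=q_v$. Between writes, $y_{d,v}$ falls only at unmarked ticks, and it rises only when it equals $a$. Node $v$ is busy whenever $q_v>a$.

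**Regular intervals.** Treat marked and unmarked ticks as separate clocks. For $L\ge1$, call an interval *$L$-regular* if every clock of rate $\nu$ rings $\nu|I|\pm(\kappa|I|+L)$ times in every subinterval $I$. Poisson tail bounds, with a union bound over integer endpoints, show that for $\tau\ge2$,
$$\Pr\big([0,\tau]\text{ is not }(C\log\tau)\text{-regular}\big)\le\tau^{-10}.\tag{3}$$

There is a constant $B\ge1$ such that an $L$-regular interval of length $\tau$ contains at most $B\max(\tau,L)$ rings. Each ring changes each of $q_v$, $a$ and $H$ by at most one.

Suppose a set $S$ is busy throughout an $L$-regular interval $I$. In computing the change of $\sum_{v\in S}q_v$, we may replace query and service counts by their means and ignore ticks. By the choice of $\kappa$, the error is at most
$$\gamma|I|/2+CL.\tag{4}$$

The next two lemmas are deterministic. They hold for every initial state and every way of breaking ties.

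**Lemma 2.** *Let the workload be feasible. For every $\eta>0$ there is $K\ge1$ such that the following holds. If $[s,s+\tau]$ is $L$-regular, $\tau\ge KL$ and $a(s+\tau)\le H(s)$, then $H(s+\tau)\le H(s)+\eta\tau$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\tau/L\to\infty$. Consider the functions
$$u\mapsto\big(q_v(s+u\tau)-H(s)\big)^+/\tau,\qquad u\in[0,1].$$
Along a subsequence they converge uniformly to Lipschitz functions $g_v$ with $g_v(0)=0$. Put $\bar g(u)=\max_v\max_{u'\le u}g_v(u')$.

In the window, a shifted entry for $v$ never exceeds the larger of $H(s)$ and the largest value of $q_v$ since time $s$. Hence $H$ rises only through the $q_v$, and $\bar g(1)\ge\eta$.

Choose $u\in(0,1)$ at which $\bar g$ and all $g_v$ are differentiable and $\bar g'(u)>0$. The set $S=\{v:g_v(u)=\bar g(u)\}$ is nonempty, since otherwise $\bar g$ would be locally constant. For $v\in S$, the function $\bar g-g_v$ has a minimum at $u$, so $g_v'(u)=\bar g'(u)>0$. We can therefore choose $u<u_1<u_2$ and $\beta>0$ such that:

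- for $v\in S$, $g_v(u_2)>g_v(u_1)$ and $g_v\ge\bar g(u)+3\beta$ on $[u_1,u_2]$;
- for $v\notin S$, $g_v\le\bar g(u)$ on $[0,u_2]$.

Let $I=[s+u_1\tau,s+u_2\tau]$ and $\ell=H(s)+(\bar g(u)+\beta)\tau$. Far along the sequence, throughout $I$, all shifted entries outside $S$ are at most $\ell$, and $q_v\ge\ell+\beta\tau$ on $S$. In particular, $S$ is busy.

A flow with $\Gamma(f)\not\subseteq S$ can enter $S$ during $I$ only through a shifted entry that is at most $\ell$. The write lifts that entry to at least $\ell+\beta\tau$, and it takes at least $\beta\tau$ ticks to bring it back. So there are at most $nD(1+B/\beta)$ such queries.

By feasibility and (4), $\sum_{v\in S}q_v$ changes over $I$ by at most $-\gamma|I|/2+O(L)$. In the limit this contradicts $g_v(u_2)>g_v(u_1)$ on $S$. ∎

**Lemma 3.** *Let the workload be feasible and generic, and let $\delta\le\kappa$. Suppose $J=[s_0,s_0+\tau_0]$ is $L$-regular, $\tau_0\ge\max(L,2)$, and*
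$$H(s_0)-a(s_0)\ge4(n+2)B\tau_0.$$
*Then $H$ rises by at most $CL\log^n\tau_0$ on $J$.*

*Proof.* The *depth* of node $v$ is $H-q_v$. A *window* is a subinterval $[s,s+\tau]$ of $J$. Say that it has *rank $j$* if at most $j$ nodes have depth at most $4(j+1)B\tau$ at time $s$. Every window has rank $n$. We prove by induction on $j$ that $H$ rises by at most $C_jL\log^j\tau_0$ on a window of rank $j$.

Take $K$ from Lemma 2 with $\eta=\gamma/(32n)$. We enlarge $K$ once below. On a window with $\tau\le KL$, the rise is at most $BKL$.

On a longer window, depths fall by at most $B\tau$. So if it has rank 0, then $H$ does not rise. If it has rank $j$, then so does every subwindow of at most half its length.

Now take a window with $\tau>KL$ that has rank $j\ge1$ but not rank $j-1$.

*Separating the top nodes.* Exactly $j$ nodes have depth at most $4jB\tau$ at time $s$. Call this set $S$. All other nodes have depth above $4(j+1)B\tau$. Put $\ell=H(s)-(4j+2)B\tau$. Throughout the window,
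$$q_v>\ell\ \text{ for }v\in S,\qquad q_v<\ell\ \text{ for }v\notin S,\qquad a<\ell.$$
Thus $S$ is busy. All ticks are marked, so a shifted entry written during the window stays above $\ell$ if its node is in $S$, and stays below $\ell$ otherwise.

*Approximate concavity.* Let $t_f$ be the first time in the window at which flow $f$ sends a query outside $S$, or $\infty$ if it never does. Before $t_f$, all its queries enter $S$. After $t_f$, its rack has a shifted entry below $\ell$ on $\Gamma(f)$. The flow can then enter $S$ only through an entry that has not yet been written in the window. Over all flows, this happens at most $nD$ times.

Put $G=\sum_{v\in S}q_v$ and $\sigma(t)=\sum_{f:t_f>t}\lambda_f-j$. By (4), for $t<t'$ in the window,
$$\Big|G(t')-G(t)-\int_t^{t'}\sigma\Big|\le\frac\gamma2(t'-t)+CL.$$
The function $\sigma$ is nonincreasing, and $|\sigma|\ge\gamma$ by genericity. Choose $t^*$ in the window, possibly an endpoint, so that $\sigma$ is positive before $t^*$ and negative after it. Then
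$$G(t)\le G(t^*)-\frac\gamma2|t-t^*|+CL.$$

*Lowering the rank.* Lemma 2 gives $G(t^*)\le j(H(s)+\eta\tau)$. If $|t-t^*|\ge\tau/4$, the depths in $S$ at time $t$ therefore sum to at least
$$\frac{\gamma\tau}8-\frac{\gamma\tau}{32}-CL\ge\frac{\gamma\tau}{16},$$
provided $K\ge32C/\gamma$. So some node of $S$ has depth at least $\gamma\tau/(16n)$. The nodes outside $S$ still have depth above $(4j+3)B\tau$. Put $\theta=\gamma/(128n^2B)$. Every subwindow that starts at such a time $t$ and has length at most $\theta\tau$ has rank $j-1$.

The window is thus covered by at most $\theta^{-1}+2$ subwindows of rank $j-1$, together with the part within $\tau/4$ of $t^*$. That part has rank $j$ and length at most $\tau/2$. Repeat the argument on it. After $O(\log\tau_0)$ halvings, what remains has rank $j-1$ or length at most $KL$. Summing the rises completes the induction. ∎

**Proof of Theorem 2.** Here $a=0$ and $H=M$. By (3), almost surely $[0,2t]$ is $L$-regular with $L=C\log t$ for all large integers $t$. Lemma 2 gives $M(t)\le\eta t$ eventually, for every $\eta>0$.

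In the generic case, put $\Delta=CL\log^nt$ and $\tau=\sqrt{t\Delta}$. Once $M\ge4(n+2)B\tau$, Lemma 3 shows that each further interval of length $\tau$ adds at most $\Delta$. Hence
$$M(t)\le4(n+2)B\tau+1+(t/\tau+1)\Delta=O(\sqrt{t\Delta}).\qquad∎$$

### A.3 Aging restores stationarity (Theorem 3)

In each application of Lemma 2 or 3, we restart with $a=0$ and $H=W$.

**Stationarity.** Start from a state with $W=w$, and put $\tau=w/(2\delta')$. With probability $1-o(1)$ as $w\to\infty$, the interval $[0,\tau]$ is $(C\log\tau)$-regular and $3w/8\le a(\tau)\le w$. Lemma 2 with $\eta=\delta'/2$ then gives
$$W(\tau)\le H(\tau)-a(\tau)\le w+\frac w4-\frac{3w}8=\frac{7w}8.$$
In all cases, $W(\tau)$ is at most $w$ plus the number of queries. By Cauchy–Schwarz, $\mathbb EW(\tau)\le0.9w=w-\delta'\tau/5$ for all $w$ above some $w_0$.

Sample the process at the successive times given by this rule. Along the samples, $W+\delta't/5$ is a nonnegative supermartingale until $W\le w_0$. So the finite set $\{W\le w_0\}$ is reached in mean time at most $5w/\delta'$. The zero state is reachable from every state, so it is positive recurrent.

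**Upper bound.** Let $\delta$ be small, and put $\tau=C_1\delta^{-1}\log^{n+1}(1/\delta)$ and $L=C\log\tau$. Let $\Delta$ be the bound of Lemma 3. Choose $C_1$ so that $\delta\tau\ge4(\Delta+1)$.

Call an interval of length $\tau$ *good* if it is $L$-regular and contains at least $\Delta+1$ ticks. By (3) and a Poisson tail bound, it is bad with probability at most $2\tau^{-10}$.

If a good interval starts with $W\ge4(n+2)B\tau$, then $W$ falls by at least 1 over it, by Lemma 3. Otherwise it ends with $W\le w_1:=\lceil(4n+9)B\tau\rceil$. So $U_i=(W(i\tau)-w_1)^+$ satisfies
$$U_{i+1}\le(U_i-1)^++\xi_i.$$
Here $\xi_i$ is zero for a good interval, and is one plus the number of queries for a bad interval. The $\xi_i$ are i.i.d. nonnegative integers. By Cauchy–Schwarz, $\mathbb E\xi\le\mathbb E\xi^2\le1/2$ for small $\delta$.

The same recursion with equality has stationary mean
$$\mathbb E\xi+\frac{\mathbb E\,\xi(\xi-1)}{2(1-\mathbb E\xi)}\le1.$$
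Since $U_0=0$, monotonicity gives $\mathbb EU_i\le1$ for all $i$. By Fatou's lemma, the stationary mean of $W$ is at most $w_1+1=O(\tau)$. Finally, $\sum_vQ_v\le nW$.

**Lower bound.** Start in stationarity and take $b=\lfloor c/\delta\rfloor$ in §A.1. For small $c$ and large $t$, taking expectations in (1) gives $\mathbb EX\ge pN/2$. Letting $t\to\infty$ in (2) gives $\mathbb E\sum_vQ_v=\Omega(b)$. ∎

### A.4 Integral matchings (Theorem 4)

Each table now has exactly $k$ entries, and $h_d$ is the second smallest. A ban leaves one node to each flow, so bans correspond to assignments. The workload is therefore brittle if $\lambda^*>1$ and weakly brittle if $\lambda^*=1$. Theorem 1 covers both cases.

Suppose $\lambda^*<1$. Fix an assignment with all loads below 1, and call each rack's assigned node its *home*.

**Lemma 4.** *There are $p,\theta>0$ such that, for every integer $b\ge1$ and every state with $W\le b$, with probability at least $p$ no queue exceeds $b+D$ during the next $e^{\theta b}$ time units.*

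*Proof.* **Step 1: a censored process.** Modify the process so that a query routed to its rack's home is discarded, without a write, if that queue has length at least $b$. Home entries then stay at most $b$. A rack that writes a value above $b$ at a node never uses that node again. So all queues stay at most $b+D$.

The original and censored processes agree until the first discard. Discards do not change the state. Given the censored trajectory, they form a Poisson process of intensity at most $C\sum_v\mathbf 1\{Q_v\ge b\}$. By Jensen's inequality, the probability of no discard before time $T=e^{\theta b}$ is at least
$$\exp\Big(-C\sum_v\mathbb E\int_0^T\mathbf 1\{Q_v\ge b\}\,dt\Big).\tag{5}$$
It suffices to bound each expectation by a constant. From now on we fix $v$ and work in the censored process.

**Step 2: crowded states are rare near level $b$.** A rack *points at* $v$ if $x_{d,v}$ is a smallest entry of its table. Call $v$ *crowded* if the racks pointing at it have total rate at least 1. For $0\le z\le b+D$, let $T_z$ be the expected total time during which $v$ is crowded and $Q_v=z$. We claim that
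$$T_z\le C(b+D+1-z)^2.\tag{6}$$

First, a rack clicks at $v$ with any given value at most once. Indeed, it returns to $v$ only when that value is its smallest entry, and from then on $h_d$ is at least that value. So there are at most $D(b+D-z)$ clicks at $v$ with value above $z$.

Next, consider a crowded state with $Q_v=z$, and let $P$ be the set of racks pointing at $v$. Home loads are below 1, so $P$ contains a rack $d'$ whose home is not $v$. Its home entry is at most $b$, so $h_{d'}\le b$. Put $h=\min_{d\in P}h_d\le b$.

If $z\ge b$ or $h=b$, let $d^*=d'$. Otherwise let $d^*$ be any rack in $P$ with $h_{d^*}=h$. With this choice, none of the queries prescribed below is discarded.

- **Case $z\ge h-D$.** A run of at most $D+1$ queries from $d^*$, with ties broken toward $v$, ends in a click at $v$. This run has probability at least $c$.
- **Case $z<h-D$.** With probability at least $c$, the next rings are one query from each rack in $P$, all routed to $v$. Now $z<Q_v<h$. Node $v$ holds the unique smallest entry of each rack in $P$, and this remains true while $Q_v<h$. Until $Q_v$ leaves $(z,h)$, its arrival rate is therefore at least its service rate. By optional stopping, it reaches $h$ before $z$ with probability at least $1/(h-z)$. At that moment $d^*$ still points at $v$. With probability at least $c$, the next ring is a click by $d^*$ at $v$.

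In both cases, with probability at least $c/(b+D+1-z)$, the queue rises at the next ring and stays above $z$ until a click at $v$ of value above $z$.

Count visits to crowded states with $Q_v=z$ in the chain observed at all rings. Distinct successful visits produce distinct clicks. So the expected number of visits is at most $D(b+D-z)(b+D+1-z)/c$. Each visit has constant mean duration, which proves (6).

**Step 3: an exponential moment.** Let $\rho$ be the largest sum of flow rates that is below 1. Choose $\theta>0$ with $\rho e^\theta<1$, and put $\psi=e^{\theta(Q_v-b)}$.

When $v$ is not crowded, its arrival rate is at most $\rho$. The drift of $\psi$ is then at most $-c\psi+e^{-\theta b}$, where $c=(e^\theta-1)(e^{-\theta}-\rho)>0$ and the second term accounts for an empty queue. When $v$ is crowded, the drift is at most $C\psi$. Dynkin's formula and (6) give
$$c\,\mathbb E\int_0^T\psi\,dt\le1+Te^{-\theta b}+C\sum_{z\le b+D}e^{\theta(z-b)}T_z=O(1).$$
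Since $\mathbf 1\{Q_v\ge b\}\le\psi$, the probability (5) is bounded below independently of $b$. ∎

**Logarithmic growth.** Put $b_i=\lceil\theta^{-1}\ln t\rceil+i(D+1)$. When $M$ first reaches $b_i$, Lemma 4 shows that with probability at least $p$ it does not reach $b_{i+1}$ within a further time $t$. Hence $\Pr(M(t)\ge b_i)\le(1-p)^i$. Taking $i=\lceil C\log t\rceil$ and applying Borel–Cantelli gives $M(t)=O(\log t)$.

**Hardness.** The NP-complete problem PARTITION [15] asks whether positive integers $a_1,\dots,a_D$ with sum $2s$ can be split into two parts of equal sum. Take $n=k=2$, and give rack $d$ the rate $a_d/(s+\frac12)$. This workload is feasible and generic. If a split exists, then $\lambda^*<1$. Otherwise $\lambda^*\ge(s+1)/(s+\frac12)>1$, and Theorems 1 and 2 give $M(t)=t^{1/2+o(1)}$. ∎

### A.5 Headroom (Theorem 5)

**Peeling.** Put $\rho=1-\epsilon/2$. We remove nodes in rounds. When the set $U$ remains, the *degree* of $v\in U$ is the total rate of the flows with $v\in\Gamma(f)\subseteq U$. Remove every node of degree at most $\rho$, and say that it *owns* the flows counted in its degree.

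The degrees sum to $k\lambda(U)\le(1-\epsilon)|U|\le\rho^2|U|$. So at most $\rho|U|$ nodes survive the round, and there are at most $1+2\epsilon^{-1}\ln n$ rounds.

**Owned flows.** Let $Z$ be the maximum, over nodes $v$ and intervals $I\subseteq[0,t]$, of the number of queries issued in $I$ by flows that $v$ owns, minus the number of service rings of $v$ in $I$.

An interval with positive excess may be taken to start at a query. For each $v$ there are at most $\rho t$ such queries in expectation. After each one, the count gains a further $z-1$ with probability at most $\rho^{z-1}$. Thus $\Pr(Z\ge z)\le nt\rho^z$ for integers $z\ge1$. It follows that $Z\le6\epsilon^{-1}\ln(nt)$ with probability at least $1-(nt)^{-2}$.

**Other flows.** Let $M_i$ be the longest queue during $[0,t]$ among the nodes removed in the first $i$ rounds, with $M_0=0$. Let $v$ be removed in round $i+1$. A flow that can use $v$ but is not owned by $v$ also has a node removed earlier. All entries for that node are at most $M_i$.

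Consider a period during which $Q_v>M_i$, including the arrival that starts it. After a rack's first write at $v$ in this period, its entry exceeds $M_i$ for the rest of the period. So each rack sends $v$ at most one query from flows that $v$ does not own. The node is busy throughout, so $Q_v\le M_i+D+Z$. Summing over the rounds gives the bound.

**Sharpness.** A single flow of rate 1 on $k$ nodes meets the hypothesis with $\epsilon=0$. It is weakly brittle, so Theorem 1 applies. ∎

### A.6 Two hashed layers (Theorem 6)

**Part 1.** Put $\eta=(1-2r)/(4r)>0$, so that $(1+\eta)r=(1-\epsilon)/2$.

A set $S$ of $s$ nodes contains both copies of a given object with probability at most $(s/2m)^2$. Hence $\lambda(S)/r$ is a sum of independent variables in $[0,1]$, with mean $\mu\le s^2/(16m)$. By the Chernoff bound, it exceeds $x=(1+\eta)s$ with probability at most $(e\mu/x)^x$. The probability that some set violates the hypothesis of Theorem 5 is therefore at most
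$$\sum_{s=1}^{2m}\Big(\frac{2em}s\Big)^s\Big(\frac{es}{16m}\Big)^{(1+\eta)s}=\sum_{s=1}^{2m}\Big[\frac{e^2}8\Big(\frac{es}{16m}\Big)^\eta\Big]^s.$$
Each term tends to zero and is at most $(e^2/8)^s$. Since $e^2<8$, the sum is $o(1)$ by dominated convergence.

**Part 2.** Let $N=\lfloor2\alpha m\rfloor$. Let $X$ count the pairs of objects that share both their nodes, with no other object on either node. Then
$$\mathbb EX=\binom N2m^{-2}\Big(1-\frac1m\Big)^{2(N-2)}\longrightarrow2\alpha^2e^{-4\alpha}.$$
Distinct pairs counted by $X$ are disjoint, so $\mathbb E\,X(X-1)\le\binom N2^2m^{-4}=O(1)$. Hence $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$ is bounded away from zero.

The two nodes of such a pair evolve independently of the rest of the system. They serve one rack with total rate 1, which is a weakly brittle workload. Theorem 1 gives $M(t)=\Omega(t^{1/3})$ almost surely. ∎
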